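# Does cross-fit variance estimation enhance power? Size-corrected comparisons of quadratic-form tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fit variance estimators are recommended for quadratic-form tests because they are less biased than plug-in estimators under alternatives. We ask how much of the resulting increase in rejections survives when the two tests have the same size. We obtain the leading term of the size-corrected power difference, allowing heteroskedastic, non-normal errors and unbalanced designs. It is governed by a *net bias*: the difference in biases, minus the part explained by the null covariance between the estimators and the quadratic form. With Gaussian regressors the net bias vanishes to leading order, and cross-fitting is equivalent to lowering the plug-in critical value by a known constant. When error variance rises with leverage, the cross-fit test can be less powerful in every direction. Under fixed alternatives its type II error can exceed that of the plug-in test by a power of the sample size. The gain against highly concentrated departures is real, and a simple modification secures it without these losses.

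## 1. Introduction

Many tests with a large number of instruments or restrictions divide an off-diagonal quadratic form by an estimate of its standard deviation. The plug-in variance estimator uses squared residuals (Chao et al., 2014; Crudu, Mellace and Sándor, 2021) and is inflated under the alternative. The cross-fit estimator of Mikusheva and Sun (2022) removes most of that inflation. Sunada, Matsushita and Otsu (2026), henceforth SMO, compute both biases exactly. They show that cross-fitting multiplies the statistic by approximately $\sqrt{1+B/V}$, where $B$ is the plug-in bias and $V$ the null variance.

A larger statistic need not give a better test. In one of SMO's simulations, cross-fitting raises the rejection frequency by as much as 14.1 percentage points, but by at most 0.7 once sizes are equalized. In another, 27.0 of 32.3 points survive. SMO note that their theory leaves the size-corrected ranking open. This paper determines it.

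Our main result is that, at equal size, $B$ must be replaced by
$$
G=B-B^{\rm cf}-\beta N .
$$
Here $B^{\rm cf}$ is the cross-fit bias and $N$ is the mean of the quadratic form. The coefficient $\beta$ is the slope in the *null* regression of the difference between the two estimators on the quadratic form. An estimator that discounts a drift also discounts noise that resembles a drift. It is therefore small in the null samples that matter for size, and $\beta N$ is the cost of correcting for this. With homoskedastic normal errors, this cost exactly offsets any reduction in the quadratic part of the bias, on average over directions. That holds for every null-unbiased quartic form, not only the cross-fit one.

We evaluate $G$ in closed form. With $K$ Gaussian regressors, the cross-fit test at critical value $z$ is equivalent to the plug-in test at $z-z^2\sqrt{2K/\{n(n-K)\}}$. This accounts for the magnitude of the gaps in SMO's corresponding simulations. In unbalanced designs, cross-fitting moves power between directions and can lose in all of them. With small groups, positive excess kurtosis works against it, and skewness produces a difference of order $K^{-1/4}$ that changes sign with the departure. We also give a fixed alternative under which cross-fitting doubles the statistic while the ratio of its type II error to that of the plug-in test diverges.

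That an ordering of statistics can disappear under size correction is familiar from the Wald and Lagrange multiplier tests (Berndt and Savin, 1977; Evans and Savin, 1982). Rothenberg (1988) and Lazarus, Lewis and Stock (2021) study the higher-order effect of variance estimation on power with a fixed number of restrictions. Fan and Linton (2003) and Gao and Gijbels (2008) derive Edgeworth expansions for kernel specification tests. Our offsetting result is in the spirit of the second-order efficiency theory described by Bickel, Chibisov and van Zwet (1981).

The nearest results are those of SMO and Mikusheva and Sun (2022). Like the leave-out analyses of Anatolyev and Sølvsten (2023) and Kolesár et al. (2026), they are first order. We know of no earlier size-corrected expansion for these tests. A one-term Edgeworth expansion would not suffice, because the difference can be of order $\sqrt K/n$, far below the $K^{-1/2}$ error of the normal approximation. We expand the difference directly, using integration by parts as in Malliavin calculus (see Bally and Caramellino, 2019, for polynomials in independent variables).

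Our setting is narrower than SMO's in some respects. There is no estimated nuisance parameter or approximation error, and the expansions require smooth errors with moments of all orders.

Section 2 gives the expansion, Section 3 applies it, and Section 4 compares it with SMO's simulations. Proofs are in the appendices.

## 2. General result

We observe $y=\pi+e\in\mathbb R^n$ and test $H_0:\pi=0$. The drift $\pi$ is nonrandom, and the errors are independent with covariance matrix $\Sigma=\operatorname{diag}(\sigma_i^2)$. For a nonrandom symmetric matrix $A=(a_{ij})$ with zero diagonal, put
$$
Q=y'Ay,\qquad V=2\sum_{i\ne j}a_{ij}^2\sigma_i^2\sigma_j^2,\qquad N=\pi'A\pi,\qquad \mu=\frac N{\sqrt V},\qquad \xi=\frac{e'Ae}{\sqrt V}.
$$
Let $\hat V_0,\hat V_1$ be two variance estimators. Let $z_0,z_1$ be nonrandom critical values converging to $z=\Phi^{-1}(1-\alpha)$, where $0<\alpha<1/2$. The rejection probabilities are
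$$
R_k(\pi)=\mathbb P_\pi\Big(Q>z_k\sqrt{\hat V_k^+}\Big),\qquad k=0,1,
$$
where $x^+=\max(x,0)$. Define
$$
D=\hat V_0-\hat V_1,\qquad \beta=\frac{\operatorname{Cov}_0(D,Q)}{V},\qquad G=\mathbb E_\pi D-\beta N. \tag{1}
$$
We call $G$ the net bias.

**Notation.** Subscripts $0$ and $\pi$ on probabilities and moments refer to the null and the alternative, with the same law of $e$. All objects may depend on $n$, except the positive constants $C$ and $\delta$, which may change between occurrences. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\circ$ for the entrywise product. The standard normal density is $\phi$.

**Assumption 1.** The errors are independent with mean zero, and $\sup_{n,i}\mathbb E|e_i|^p<\infty$ for every $p$. Each $e_i$ has an absolutely continuous density $f_i$ with $\int (f_i')^2/f_i\le C$.

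The information bound keeps $\sigma_i^2$ away from zero.

**Assumption 2.**

1. $\|A\|+\|A\pi\|\le Cn^{-\delta}\sqrt V$ and $|\mu|\le C$.
2. Each $\hat V_k$ is a polynomial in $y$ of degree at most four, with $\mathbb E_0\hat V_k=V$ and standard deviation at most $Cn^{-\delta}V$ under both hypotheses. Moreover, $\mathbb E_\pi\hat V_1/V\to1$ and $C^{-1}\le\mathbb E_\pi\hat V_0/V\le C$.
3. For a sequence $\epsilon_n\ge n^{-C}$, under both hypotheses,
$$
\|D\|_2=O(\epsilon_nV),\qquad \operatorname{Cov}(D,\xi)=\beta\sqrt V+o(\epsilon_nV),\qquad \operatorname{Cov}(D,\xi^2)=o(\epsilon_nV).
$$

Bounded $\mu$ is the range in which a test that knows $V$ has nontrivial limiting power. The estimator $\hat V_0$ need not be consistent there. The sequence $\epsilon_n$ is the scale on which the two estimators differ.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) We have $R_1(0)-R_0(0)=o(\epsilon_n)$ if and only if $z_1-z_0=z^2\beta/(2\sqrt V)+o(\epsilon_n)$. In that case, and in particular when both null rejection probabilities equal $\alpha$,*
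$$
R_1(\pi)-R_0(\pi)=\Phi\Big(z\sqrt{1+G/V}-\mu\Big)-\Phi(z-\mu)+o(\epsilon_n). \tag{2}
$$

*(ii) If instead $z_0=z_1$, then*
$$
R_1(0)-R_0(0)=\frac{z^2\phi(z)\beta}{2\sqrt V}+o(\epsilon_n),
$$
*and $z^2\phi(z-\mu)\beta/(2\sqrt V)$ must be added to the right-hand side of (2).*

When $G/V\to0$, the leading term of (2) is $z\phi(z-\mu)G/(2V)$. The additional term in (ii) is what the first test would obtain by lowering its critical value.

We now specialize to plug-in and cross-fit estimation. Let $P$ be an orthogonal projection of rank $K$, let $M=I-P$, and take $a_{ij}=P_{ij}$ for $i\ne j$. This gives the jackknife Anderson–Rubin statistic, or the test that $K$ regression coefficients vanish. The estimators are
$$
\hat V=2\sum_{i\ne j}a_{ij}^2y_i^2y_j^2,\qquad
\hat V_{\rm cf}=\sum_{i\ne j}c_{ij}\,y_i(My)_i\,y_j(My)_j,\qquad
c_{ij}=\frac{2a_{ij}^2}{M_{ii}M_{jj}+a_{ij}^2}.
$$
Write $h=\max_iP_{ii}$ and $\rho=\max_{i\ne j}|P_{ij}|\le h$. Put $\Omega=A\Sigma A$ and
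$$
S=2\sum_{i\ne j}a_{ij}^2\pi_i^2\pi_j^2,\qquad L=2\sum_{i\ne j}c_{ij}M_{ij}M_{jj}\,\pi_i\,\mathbb Ee_j^3 .
$$

**Assumption 3.** (i) $K\ge n^\delta$ and $h\le1-\delta$. (ii) $P\pi=\pi$ and $\mu\le C$.

Under Assumptions 1 and 3, $V\asymp K$ and $N=\sum_iM_{ii}\pi_i^2\asymp\|\pi\|^2$, so $\|\pi\|^2=O(\sqrt K)$. The drift may be concentrated on a few observations.

**Lemma 1.** *Let Assumptions 1 and 3 hold, with $\hat V_0=\hat V$ and $\hat V_1=\hat V_{\rm cf}$. Then*
$$
G=S-L+4\sum_i\Omega_{ii}\pi_i^2-\sum_{i\ne j}c_{ij}(M\Sigma M)_{ij}\pi_i\pi_j-\beta N, \tag{3}
$$
$$
\beta V=\sum_{i\ne j}c_{ij}\sigma_i^2\Big\{4M_{jj}\sigma_j^2\Omega_{ii}+4M_{jj}a_{ij}^2\operatorname{Var}(e_j^2)-6a_{ij}\sigma_j^2\Omega_{ij}\Big\}. \tag{4}
$$

The first four terms of (3) are $B-B^{\rm cf}$, as computed in Lemma 2 of SMO. The last term is the cost of size correction.

**Theorem 2.** *Under Assumptions 1 and 3, the conclusions of Theorem 1 hold for $\hat V_0=\hat V$ and $\hat V_1=\hat V_{\rm cf}$, with*
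$$
\epsilon_n=\big(h\sqrt K+S+|L|\big)/K .
$$
*Moreover, $G/V=S/V+o(1)$.*

*Remark 1.* The limiting powers therefore differ only through the quartic term $S$. Since $S\le2\rho^2\|\pi\|^4$ and $S\le2\|\pi\|^2\max_i\pi_i^2$, a difference bounded away from zero requires both $\rho\ge C^{-1}$ and $\max_i|\pi_i|\ge C^{-1}K^{1/4}$. ∎

The quadratic part of $B$ dominates the bias when the drift is small. The next result shows that removing it has no average effect on the net bias, however it is removed.

**Theorem 3.** *Let $a_{ij}=P_{ij}$ for $i\ne j$. Let $\hat V_0(y)$ and $\hat V_1(y)$ be homogeneous quartic polynomials, each unbiased for $V$ under the null for normal errors with any diagonal $\Sigma$. If $e\sim N(0,\sigma^2I)$, then $G-\{\hat V_0(\pi)-\hat V_1(\pi)\}$ is a quadratic form in $\pi$ whose average over every centered sphere in $\operatorname{col}(P)$ is zero.*

For the plug-in and cross-fit estimators, $\hat V_0(\pi)-\hat V_1(\pi)=S$. Apart from $S$, a gain in one direction is thus matched by losses in others.

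## 3. Applications

From now on, $R_0$ refers to the plug-in test and $R_1$ to the cross-fit test. "Equal size" means $R_0(0)=R_1(0)$.

### 3.1 Diffuse designs

Call the design diffuse if
$$
\rho^2\sqrt K=o(h). \tag{5}
$$
This holds whenever $h\sqrt K\to0$, as it does for the series bases of SMO's specification test. It also holds for Gaussian regressors with $K$ proportional to $n$.

Let $w_i=\Omega_{ii}/M_{ii}$, which equals $\sigma^2P_{ii}$ under homoskedasticity. For $\pi\ne0$, define
$$
\bar w_0=\frac{\sum_i\sigma_i^2\Omega_{ii}w_i}{\sum_i\sigma_i^2\Omega_{ii}},\qquad
\bar w_\pi=\frac{\sum_iM_{ii}\pi_i^2w_i}{\sum_iM_{ii}\pi_i^2}.
$$
The first average weights each observation by its share of the variance $V$, and the second by its share of the signal $N$.

**Proposition 1.** *Let Assumptions 1 and 3 and condition (5) hold. At equal size,*
$$
R_1(\pi)-R_0(\pi)=\frac{2z\phi(z-\mu)}{\sqrt V}\,\mu(\bar w_\pi-\bar w_0)+o\big(h/\sqrt K\big).
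$$
*At a common critical value,*
$$
R_1(\pi)-R_0(\pi)=\frac{2z\phi(z-\mu)}{\sqrt V}\big\{z\bar w_0+\mu(\bar w_\pi-\bar w_0)\big\}+o\big(h/\sqrt K\big),
$$
*and setting $\mu=0$ gives the difference in null rejection probabilities.*

Cross-fitting gains when the signal lies on observations with larger $w_i$ than the noise does. If $w_i$ is nearly constant, it gains nothing at this order.

**Corollary 1.** *Let $P$ project onto $K$ independent $N(0,I_n)$ vectors that are independent of $e$, with $n^\delta\le K\le(1-\delta)n$. Condition on $P$, and let Assumptions 1 and 3(ii) hold. Put*
$$
\lambda_n=\sqrt{\frac{2K}{n(n-K)}}.
$$
*At a common critical value, $R_1(\pi)-R_0(\pi)=z^2\phi(z-\mu)\lambda_n+o_p(\lambda_n)$. The difference is $o_p(\lambda_n)$ at equal size, and also when $z_1=z$ and $z_0=z-z^2\lambda_n$.*

The adjustment $z^2\lambda_n$ does not depend on the error variances.

For an unbalanced design, take $K$ groups of size $g$ and test $K$ group-specific slopes. Every group has regressor values $x_1,\dots,x_g$, with $C^{-1}\le|x_i|\le C$, and error variances $\sigma_1^2,\dots,\sigma_g^2$. Thus $P$ has $K$ diagonal blocks $xx'/x'x$. Put
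$$
\gamma=\frac{\sum_ix_i^4\sigma_i^2\,\sum_ix_i^2}{\sum_ix_i^4\,\sum_ix_i^2\sigma_i^2}.
$$
We have $\gamma>1$ exactly when $\sigma_i^2$ and $x_i^2$ are positively correlated under weights proportional to $x_i^2$. An example is $\sigma_i=|x_i|$ with $|x_i|$ nonconstant.

**Corollary 2.** *In this design, let Assumption 1 hold, with $\sqrt K/g\to0$, $g\le K^C$ and $\gamma\to\gamma_0>1$. Fix $0<a<b<\infty$. For all large $n$, the cross-fit test is strictly less powerful at equal size against every $\pi\in\operatorname{col}(P)$ with $a\le\mu\le b$.*

*If $a>z\gamma_0/(\gamma_0-1)$, then at a common critical value it rejects both more often under the null and less often against every such $\pi$, for all large $n$.*

### 3.2 Small groups

Condition (5) fails for dummies of small groups, and the shape of the error distribution then matters.

**Proposition 2.** *Let $P$ project onto the dummies of $K$ groups of fixed size $g\ge2$. Let the errors be i.i.d. from a fixed law with variance one, skewness $\kappa_3$ and excess kurtosis $\kappa_4$. Under Assumptions 1 and 3,*
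$$
G=\frac{2(g-1)}{g^2}\sum_{i=1}^n\big\{\pi_i^4-\theta\kappa_4\pi_i^2+\theta\kappa_3\pi_i\big\},\qquad \theta=\frac{2(g-1)}{(g-1)^2+1}.
$$

Three consequences follow from Theorem 2.

- With normal errors, $G=S\ge0$.
- Suppose $\kappa_3=0$ and $\kappa_4>0$. At equal size, cross-fitting loses an amount of order $K^{-1/2}$ against every drift with $\max_i\pi_i^2\le\theta\kappa_4/2$ and $\mu\asymp1$.
- Suppose $\kappa_3\ne0$ and $\pi_i\equiv tK^{-1/4}$ for fixed $t\neq0$. The difference is then of order $K^{-1/4}$ and has the sign of $t\kappa_3$, with or without size correction.

### 3.3 Fixed alternatives

SMO's applications concern bounded drifts that keep $B/V$ away from zero. Both powers then tend to one, so we compare type II errors.

**Proposition 3.** *Let $P$ project onto the dummies of $K$ groups of size $g=\lceil\log K\rceil$. Let $\pi_i\equiv1$, and let the errors be i.i.d. Student $t$ with $\nu>6$ degrees of freedom, scaled to variance one. For any critical values in a compact subset of $(0,\infty)$,*
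$$
1-R_0(\pi)\le n^{1-\nu+o(1)},\qquad 1-R_1(\pi)\ge n^{1-2\nu/3-o(1)}.
$$

This example meets SMO's conditions on moments, weights and drift. It has $B/V=3$, so the ratio of the cross-fit statistic to the plug-in statistic tends to two. Even so, the cross-fit test misses the alternative at least $n^{\nu/3-o(1)}$ times as often. A single outlier enters $\hat V_{\rm cf}$ cubed, whereas it enters $\hat V$ only squared.

### 3.4 Keeping the first-order gain

The losses above can be avoided by using the cross-fit estimate only when it is substantially the smaller one. Following the power enhancement idea of Fan, Liao and Yao (2015), let
$$
\hat V_*=\min\big\{\hat V,\ \hat V_{\rm cf}+K^{-1/3}\hat V\big\},\qquad R_*(\pi)=\mathbb P_\pi\Big(Q>z\sqrt{\hat V_*^+}\Big).
$$

**Proposition 4.** *Let Assumptions 1 and 3(i) hold, with $z_0=z$. The modified test rejects in every sample in which the plug-in test rejects, and $R_*(0)-R_0(0)=O(n^{-p})$ for every $p$. Moreover,*
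$$
\sup_{\pi\in\operatorname{col}(P)}\big|R_*(\pi)-\Phi(\mu-z)\big|\to0 .
$$

The function $\Phi(\mu-z)$ is the limiting power of the test that knows $V$.

## 4. Comparison with simulation evidence

Table 1 compares Corollary 1 with the two SMO experiments whose regressors are wholly or mostly Gaussian. The predicted null gap is $z^2\phi(z)\lambda_n$. The predicted largest gap at a common critical value is $z^2\phi(0)\lambda_n$. We use $z=1.645$ and fit no constants.

**Table 1.** Cross-fit minus plug-in rejection frequency, in percentage points.

| Test | $n$ | $K$ | Null, predicted | Null, reported | Largest, predicted | Largest, reported |
|---|---|---|---|---|---|---|
| Many restrictions | 300 | 60 | 1.1 | 1.2 | 4.4 | 4.1 |
| | 300 | 120 | 1.9 | 2.0 | 7.2 | 7.9 |
| | 300 | 180 | 2.8 | 2.5 | 10.8 | 13.6 |
| Overidentification | 400 | 10 | 0.3 | 0.3 | 1.2 | 0.5 |
| | 400 | 40 | 0.7 | 0.4 | 2.5 | 1.9 |
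| | 400 | 120 | 1.3 | 1.0 | 5.0 | 3.9 |

*Notes:* Reported values come from Figure 1 and Table 3 of SMO. Their experiments use estimated nuisance parameters and unbounded, regressor-dependent variances, so they lie outside our assumptions. We ran no new simulations.

The predicted size-corrected gap is zero at this order. Table 4 of SMO reports 0.2 points for $K=60$ and 0.7 for $K=180$. The large corrected gains in that table occur when about three observations carry the drift, which is the situation of Remark 1.

## Appendix A. Proofs for Section 2

In Sections A.1 and A.2, Assumptions 1 and 2(1) are in force, and we rescale so that $V=1$. Then $\|A\|_{\rm F}\asymp1$ and $Q=\xi+\mu+o_p(1)$.

### A.1 Three auxiliary lemmas

The first lemma collects standard facts about polynomials.

**Lemma 2.** *Let $F$ be a polynomial in $e$ of degree at most $d$, and let $1\le p<\infty$. Then $\|F\|_p\asymp\|F\|_2$ and $\mathbb E\|\nabla F\|^2\asymp\operatorname{Var}F$. The constants depend only on $d$, $p$ and the bounds in Assumption 1.*

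*Proof.* We have $f_i\le\int|f_i'|\le C$, and every $f_i$ gives mass at least $1/2$ to one fixed bounded interval. Consider a univariate polynomial of degree at most $d$ with unit coefficient vector. The subset of that interval on which its modulus is below $t$ has length tending to zero as $t\to0$, uniformly over such polynomials. Together with the moment bounds, this shows that $\|u(e_i)\|_2$ is uniformly comparable to the norm of the coefficients of $u$.

It follows that $\operatorname{Var}u(e_i)\asymp\mathbb Eu'(e_i)^2$. It also follows that the orthonormal polynomials $u_{ik}$ of $e_i$, for $k\le d$, have uniformly bounded moments. The Hoeffding decomposition gives
$$
\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}(F\mid e_{-i})\le d\operatorname{Var}F,
$$
which proves the second claim.

For the first, write $F-\mathbb EF=\sum_i\sum_{k=1}^du_{ik}(e_i)F_{ik}$, where $F_{ik}$ is a polynomial of degree less than $d$ in $e_1,\dots,e_{i-1}$. For $p\ge2$, Burkholder's inequality and induction on $d$ give
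$$
\|F-\mathbb EF\|_p^2\le C\sum_{i,k}\|F_{ik}\|_p^2\le C\sum_{i,k}\|F_{ik}\|_2^2=C\operatorname{Var}F.
$$
The case $p<2$ follows by Hölder's inequality. ∎

For a square-integrable $F$, define
$$
m_F(x)=\mathbb EF+x\,\mathbb E[F\xi]+\tfrac12(x^2-1)\,\mathbb E[F(\xi^2-1)].
$$
Let $\xi^{[k]}$ be the sum of the monomials of $\xi^k$ that involve $2k$ distinct errors.

**Lemma 3.** *We have $\xi\Rightarrow N(0,1)$ and $\|\xi^2-1-\xi^{[2]}\|_2\to0$. If $F$ has degree at most four and $\psi$ is a fixed bounded continuous function, then*
$$
\mathbb E[F\psi(\xi)]=\int m_F(x)\psi(x)\phi(x)\,dx+o(\|F\|_2).
$$

*Proof.* By de Jong (1987, Theorem 5.2), a standardized zero-diagonal quadratic form in independent standardized variables with bounded fourth moments is asymptotically normal if the spectral norm of its matrix tends to zero. This applies to $\xi$, with matrix $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}$. By Lemma 2, all moments converge as well.

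Let $T=\tilde A^{\otimes k}$, and obtain $T^\circ$ by setting to zero the entries with a repeated index. Then
$$
\|T-T^\circ\|_{\rm F}^2\le C\sum_i\Big(\sum_j\tilde a_{ij}^2\Big)^2\le C\|\tilde A\|^2\to0.
$$
Summing over the permutations $\tau$ of the $2k$ indices gives
$$
\|\xi^{[k]}\|_2^2=\sum_\tau\langle T^\circ,\tau T^\circ\rangle=\sum_\tau\langle T,\tau T\rangle+o(1)\ge k!+o(1).
$$
For the inequality, each $\langle T,\tau T\rangle$ is a product of traces of even powers of $\tilde A$, so it is nonnegative. Each of the $2^kk!$ permutations that preserve the pairing of indices contributes $\|\tilde A\|_{\rm F}^{2k}=2^{-k}$.

Let $\mathrm{He}_k$ be the monic Hermite polynomial. Every monomial of $\mathrm{He}_k(\xi)-\xi^{[k]}$ involves fewer than $2k$ errors and is therefore orthogonal to $\xi^{[k]}$. Since $\|\mathrm{He}_k(\xi)\|_2^2\to k!$,
$$
\|\mathrm{He}_k(\xi)-\xi^{[k]}\|_2^2=\|\mathrm{He}_k(\xi)\|_2^2-\|\xi^{[k]}\|_2^2\to0 .
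$$

Now normalize $\|F\|_2=1$. For $k\ge3$ we have $\mathbb E[F\xi^{[k]}]=0$, so $\mathbb E[F\,\mathrm{He}_k(\xi)]\to0$. Take any subsequence along which $(\xi,F)\Rightarrow(\xi_\infty,F_\infty)$. Joint moments converge by Lemma 2. Hence the square-integrable function $\mathbb E[F_\infty\mid\xi_\infty=x]$ has no Hermite coefficients beyond the second, and it equals $\lim m_F(x)$. Uniform integrability completes the proof. ∎

**Lemma 4.** *Let $U_0,U_1$ be polynomials in $e$ of degree at most four, with means in $[C^{-1},C]$ and standard deviations at most $Cn^{-\delta}$. Put*
$$
W=U_0-U_1,\qquad U_s=(1-s)U_0+sU_1,\qquad u_s=\mathbb EU_s,\qquad x_s=\sqrt{u_s}-\mu.
$$
*Then, for every $p$,*
$$
\mathbb P\Big(Q>\sqrt{U_1^+}\Big)-\mathbb P\Big(Q>\sqrt{U_0^+}\Big)=\int_0^1\frac{\phi(x_s)m_W(x_s)}{2\sqrt{u_s}}\,ds+o(\|W\|_2)+O(n^{-p}). \tag{6}
$$

*Proof.* **Step 1. Integration by parts.** Define $\partial F=(Ae)'\nabla F$. For a polynomial $F$ of bounded degree, $\partial F$ is also such a polynomial. Cauchy–Schwarz and Lemma 2 give $\|\partial F\|_1\le C\operatorname{sd}(F)$, and hence
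$$
\|\partial F\|_p\le C\operatorname{sd}(F)\quad\text{for each fixed }p. \tag{7}
$$

Let $\ell_i=-(f_i'/f_i)(e_i)$ and $\zeta=\sum_{i<j}a_{ij}(\ell_ie_j+\ell_je_i)$. Since $\mathbb E\ell_i=0$, the summands are orthogonal, so $\|\zeta\|_2\le C$. Since $(Ae)_i$ does not depend on $e_i$, integration by parts in each coordinate gives
$$
\mathbb E[\partial F]=\mathbb E[F\zeta] \tag{8}
$$
for every $C^1$ function $F$ such that $F$ and $\nabla F$ have polynomial growth.

**Step 2. Localization.** Put $J=\partial Q=2\|Ae\|^2+2\pi'A^2e$. Then $\mathbb EJ\asymp1$ and
$$
\operatorname{sd}(J)\le C\big(\|A^2\|_{\rm F}+\|A^2\pi\|\big)\le Cn^{-\delta}.
$$
By Lemma 2 and (7), the coordinates of
$$
Y=(J-\mathbb EJ,\ U_0-u_0,\ U_1-u_1,\ \partial U_0,\ \partial U_1)
$$
and of $\partial Y$ are $O(n^{-\delta})$ in every $L^p$.

Let $X_s=Q-\sqrt{U_s^+}$. Choose a fixed ball around the origin so small that $U_s\ge C^{-1}$ and $\partial X_s\ge C^{-1}$ for all $s$ whenever $Y$ lies in it. Let $\chi=\chi_0(Y)$, where $\chi_0$ is smooth, takes values in $[0,1]$, is supported inside that ball, and equals one near the origin. Markov's inequality gives $\mathbb P(\chi\ne1)=O(n^{-p})$ for every $p$.

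Define
$$
\omega_s=\frac{\chi W}{2\sqrt{U_s}},\qquad \Theta_s=\frac{\zeta\,\omega_s}{\partial X_s}-\partial\Big(\frac{\omega_s}{\partial X_s}\Big),
$$
both taken to be zero when $Y$ is outside the ball. By (7), Lemma 2 and Hölder's inequality, $\sup_s\|\Theta_s\|_{3/2}\le C\|W\|_2$.

**Step 3. Interpolation.** Let $\psi$ be a smooth probability density supported in $[-t,t]$, with distribution function $\Psi$. Differentiate in $s$, and then apply (8) to $\Psi(X_s)\omega_s/\partial X_s$. This gives
$$
\mathbb E\big[\chi\{\Psi(X_1)-\Psi(X_0)\}\big]=\int_0^1\mathbb E[\omega_s\psi(X_s)]\,ds=\int_0^1\mathbb E[\Psi(X_s)\Theta_s]\,ds. \tag{9}
$$
With $n$ fixed, let $\Psi$ tend pointwise to the indicator of $(0,\infty)$. It follows that the left-hand side of (6) equals
$$
\int_0^1\mathbb E[1\{X_s>0\}\Theta_s]\,ds+O(n^{-p}).
$$

**Step 4. The limit.** Now fix $t$ and $\psi$. Uniformly in $s$, we have $X_s=\xi-x_s+o_p(1)$. Hölder's inequality therefore gives
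$$
\big|\mathbb E[(1\{X_s>0\}-\Psi(X_s))\Theta_s]\big|\le C\|W\|_2\,\mathbb P(|X_s|\le t)^{1/3}\le C\|W\|_2\{t+o(1)\}^{1/3}.
$$
Cauchy–Schwarz and Lemma 3 give
$$
\mathbb E[\omega_s\psi(X_s)]=\frac1{2\sqrt{u_s}}\int m_W(x)\phi(x)\psi(x-x_s)\,dx+o(\|W\|_2).
$$
This is uniform in $s$, because the $x_s$ are bounded and $\psi$ is Lipschitz. The integral is within $Ct\|W\|_2$ of $m_W(x_s)\phi(x_s)$. Combine these bounds with (9), let $n\to\infty$, and then let $t\to0$. ∎

### A.2 Proof of Theorem 1

Let $\Delta=z_1^2-z_0^2$. Apply Lemma 4 with $U_k=z_k^2\hat V_k$, so that $W=z_0^2D-\Delta\hat V_1$. Under either hypothesis, $\|\hat V_1-1\|_2\to0$. Assumption 2(3) then gives $\|W\|_2=O(\epsilon_n+|\Delta|)$ and, uniformly for bounded $x$,
$$
m_W(x)=z^2(\mathbb ED+\beta x)-\Delta+o(\epsilon_n+|\Delta|).
$$
For large $p$, the term $O(n^{-p})$ in (6) is $o(\epsilon_n)$.

Under the null, $\mathbb ED=0$ and $x_s\to z$. Hence
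$$
R_1(0)-R_0(0)=\frac{\phi(z)}{2z}(z^3\beta-\Delta)+o(\epsilon_n+|\Delta|).
$$
Since $\beta=O(\epsilon_n)$, this is $o(\epsilon_n)$ exactly when $\Delta=z^3\beta+o(\epsilon_n)$. That is the condition in (i). Taking $\Delta=0$ gives the null statement in (ii).

Under the alternative, it suffices to consider subsequences along which the bounded sequence $d=\mathbb E_\pi D$ converges. Suppose first that $d\to0$. Then $x_s=z-\mu+o(1)$, and for $\Delta=O(\epsilon_n)$,
$$
R_1(\pi)-R_0(\pi)=\frac{\phi(z-\mu)}{2z}\big\{z^2(d-\beta\mu)+z^3\beta-\Delta\big\}+o(\epsilon_n).
$$
Here $G=d-\beta\mu$ is both $o(1)$ and $O(\epsilon_n)$. A Taylor expansion of (2) in $G$ yields both claims.

Suppose instead that $d$ has a nonzero limit. Then $\epsilon_n$ is bounded away from zero, and $\beta\to0$ by Assumption 2(2). The claims follow from $Q=\xi+\mu+o_p(1)$, $\hat V_1=1+o_p(1)$ and $\hat V_0=1+d+o_p(1)$. ∎

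### A.3 Proof of Lemma 1

We return to the original scale. Put $\hat e=Me$. Using $M\pi=0$ and sorting terms by their degree in $\pi$, we obtain
$$
\hat V(\pi+e)=\hat V(e)+\sum_{i\ne j}a_{ij}^2\Big\{8\pi_ie_ie_j^2+\big(4\pi_i^2e_j^2+8\pi_i\pi_je_ie_j\big)+8\pi_i^2\pi_je_j\Big\}+S, \tag{10}
$$
$$
\hat V_{\rm cf}(\pi+e)=\hat V_{\rm cf}(e)+\sum_{i\ne j}c_{ij}\big\{2\pi_i\hat e_ie_j\hat e_j+\pi_i\pi_j\hat e_i\hat e_j\big\}. \tag{11}
$$
Both $\hat V(e)$ and $\hat V_{\rm cf}(e)$ have mean $V$. Also $\mathbb E[\hat e_ie_j\hat e_j]=M_{ij}M_{jj}\mathbb Ee_j^3$. Taking expectations gives (3).

Let $q_i=e_i(Ae)_i$, so that $e_i\hat e_i=M_{ii}e_i^2-q_i$. Since $2a_{ij}^2=c_{ij}(M_{ii}M_{jj}+a_{ij}^2)$,
$$
D(e)=\sum_{i\ne j}c_{ij}\big\{2M_{jj}e_j^2q_i-q_iq_j+a_{ij}^2e_i^2e_j^2\big\}. \tag{12}
$$
Expand $q_i=\sum_ka_{ik}e_ie_k$ and treat $k=j$ separately. This gives
$$
\mathbb E[e_j^2q_i\,e'Ae]=2\sigma_i^2\big\{\sigma_j^2\Omega_{ii}+a_{ij}^2\operatorname{Var}(e_j^2)\big\}.
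$$

In $q_iq_j=\sum_{k,l}a_{ik}a_{jl}e_ie_ke_je_l$, the term $(k,l)=(j,i)$ cancels the last term of (12). Terms with four distinct indices are orthogonal to $e'Ae$. The remaining terms fall into three classes: $k=j$, $l=i$, and $k=l$. Each class has covariance $2a_{ij}\sigma_i^2\sigma_j^2\Omega_{ij}$ with $e'Ae$. Substitution gives (4). ∎

### A.4 Proof of Theorem 2

Put $\eta=h\sqrt K$. We use the bounds
$$
\|A\|\le1,\qquad c_{ij}\le Ca_{ij}^2,\qquad \sum_ja_{ij}^2\le P_{ii},\qquad h\|\pi\|^2\le C\eta.
$$
Assumption 2(1) holds because $\|A\pi\|/\sqrt V=O(K^{-1/4})$. Also $\epsilon_n\ge\sqrt K/n$. Variances below are bounded through gradients, using Lemma 2.

**Step 1. Null variances.** Differentiation gives $\operatorname{Var}\hat V(e)\le C\sum_iP_{ii}^2\le CK$. Likewise, $\sum_{i\ne j}c_{ij}a_{ij}^2e_i^2e_j^2$ has variance at most $C\rho^4K\le C\eta^2$.

Let $\Gamma=(c_{ij})$, with zero diagonal. Put $v_j=M_{jj}(e_j^2-\sigma_j^2)$ and $b_i=\sum_jc_{ij}M_{jj}\sigma_j^2\le Ch$. The rest of (12) is
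$$
2b'q+2v'\Gamma q-q'\Gamma q.
$$
For nonrandom $x$, we have $\operatorname{Var}(x'q)\le C\sum_iP_{ii}x_i^2$ and $\operatorname{Var}(x'v)\le C\|x\|^2$. In particular, $\operatorname{Var}(b'q)\le C\eta^2$. Since $q$ and $v$ are centered, Lemma 2 also gives
$$
\|(\Gamma q)_i\|_4^2+\|(\Gamma v)_i\|_4^2\le C\sum_jc_{ij}^2 .
$$

With $x$ held fixed, the gradient of $x'q$ is $x\circ Ae+A(x\circ e)$, and that of $x'v$ has entries $2M_{ii}x_ie_i$. Both have squared norm at most $C\sum_ix_i^2\{e_i^2+(Ae)_i^2\}$. The gradients of $v'\Gamma q$ and $q'\Gamma q$ are sums of such vectors, evaluated at $x=\Gamma v$ or $x=\Gamma q$. By Cauchy–Schwarz, the two variances are at most $C\sum_{i,j}c_{ij}^2\le C\rho^2K$. Hence $\|D(e)\|_2\le C\eta$.

**Step 2. Terms containing the drift.** The terms of degree one in $\pi$ in (10) and (11) have the form
$$
\sum_{i\ne j}b_{ij}\pi_i(\Pi e)_i\,e_j(\Pi e)_j,
$$
with $\Pi\in\{I,M\}$ and symmetric weights $0\le b_{ij}\le Ca_{ij}^2$. The gradient is $\Pi(\pi\circ r)+s\circ\Pi e+\Pi(s\circ e)$, where
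$$
r_i=\sum_jb_{ij}e_j(\Pi e)_j,\qquad s_j=\sum_ib_{ij}\pi_i(\Pi e)_i .
$$
We have $\|r_i\|_2\le Ch$ and $\|s_j\|_4\le C\sum_ib_{ij}|\pi_i|$, and the matrix $(b_{ij})$ has norm at most $Ch$. These terms therefore have standard deviation at most $Ch\|\pi\|=o(\eta)$. Their means are $0$ and $L$, respectively, and
$$
|L|\le C\rho\sum_iP_{ii}|\pi_i|\le C\rho h^{1/2}K^{3/4}. \tag{13}
$$

The terms of degree two are combinations of products $(x'e)(\tilde x'e)$ with $\|x\|,\|\tilde x\|\le1$. The absolute coefficients sum to at most $Ch\|\pi\|^2\le C\eta$. Each product has bounded $L^2$ norm, and its covariance with $e'Ae$ is $2x'\Sigma A\Sigma\tilde x=O(1)$. These terms are thus $O(\eta)$ in $L^2$, and their covariance with $\xi$ is $O(\eta/\sqrt K)$.

The term of degree three is linear in $e$, so it is centered and uncorrelated with $\xi$. Its variance is at most
$$
C\sum_j\pi_j^2\Big(\sum_ia_{ij}^2\pi_i^2\Big)^2\le C\rho^2\|\pi\|^2S\le C\eta S.
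$$

Since $S=O(K)$, both estimators have standard deviation $O(K^{3/4})$. Their means are $V+S+O(\eta)$ and $V+L+O(\eta)$. This verifies Assumption 2(2) and the first two conditions of Assumption 2(3). Step 1 gives $\beta N=O(\eta)$, so $G/V=S/V+o(1)$.

**Step 3. Covariance with $\xi^2$.** By Lemma 3, it is enough to show that $\mathbb E[D\xi^{[2]}]=o(\eta)$. Only monomials in four distinct errors contribute, and these are the same under both hypotheses. By (12),
$$
\mathbb E[D\xi^{[2]}]=-\frac8V\sum_{i,j,k,l\ \rm distinct}c_{ij}a_{ik}a_{jl}\big(a_{ij}a_{kl}+a_{ik}a_{jl}+a_{il}a_{jk}\big)\sigma_i^2\sigma_j^2\sigma_k^2\sigma_l^2 .
$$
Fix $i,j$ and sum over $k,l$. The first product in parentheses gives $c_{ij}a_{ij}$ times the bilinear form of $A$ at two vectors of norm $O(\sqrt h)$. It is therefore $O(c_{ij}\rho h)$. The other two are $O(c_{ij}h^2)$ by Cauchy–Schwarz. Since $\sum_{i,j}c_{ij}=O(V)$, the total is $O(h^2)=o(\eta)$. ∎

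### A.5 Proof of Theorem 3

Let $H=\mathbb E_0\nabla^2D$. Odd moments vanish, so
$$
\mathbb E_\pi D=\tfrac12\pi'H\pi+D(\pi),\qquad G-D(\pi)=\pi'(H/2-\beta A)\pi .
$$
For normal errors, the derivative of $\mathbb E_0D$ with respect to $\sigma_i^2$ is $H_{ii}/2$. Unbiasedness for every diagonal $\Sigma$ therefore forces $H_{ii}=0$. Gaussian integration by parts gives $\beta V=\sigma^4\operatorname{tr}(AH)$, and $V=2\sigma^4\operatorname{tr}A^2$.

The spherical average is proportional to $\operatorname{tr}\{P(H/2-\beta A)\}$. Because $H/2-\beta A$ has zero diagonal, this trace equals $\operatorname{tr}(AH)/2-\beta\operatorname{tr}A^2=0$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 1 and its corollaries

Condition (5) says that $\rho^2K=o(\eta)$, and it implies $\rho\to0$. Hence $S=o(\eta)$. By (13), $|L|\le C(\rho^2K\eta)^{1/2}=o(\eta)$. Thus $\epsilon_n\asymp h/\sqrt K$.

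The $i$th row of $M\Sigma M-\Sigma=-P\Sigma-\Sigma P+P\Sigma P$ has norm at most $C\sqrt h$. Cauchy–Schwarz then gives $\sum_{j\ne i}c_{ij}|(M\Sigma M)_{ij}|\le C\rho h$. The fourth term of (3) is therefore $O(\rho h\|\pi\|^2)=o(\eta)$. The third term is exactly $4N\bar w_\pi$.

In (4), use $c_{ij}M_{jj}=2a_{ij}^2M_{ii}^{-1}\{1+O(\rho^2)\}$, together with $|\Omega_{ij}|\le Ch$ and $V=2\sum_i\sigma_i^2\Omega_{ii}$. This gives
$$
\beta=4\bar w_0+O(\rho h),\qquad G=4N(\bar w_\pi-\bar w_0)+o(\eta).
$$
Theorem 2 now yields the proposition. ∎

*Proof of Corollary 1.* Each $P_{ii}$ is $\mathrm{Beta}(K/2,(n-K)/2)$. Rotation invariance gives $(P_{ij})_{j\ne i}=\sqrt{P_{ii}M_{ii}}\,\vartheta_i$, with $\vartheta_i$ uniform on the unit sphere of $\mathbb R^{n-1}$. Let $\bar\sigma^2=n^{-1}\sum_j\sigma_j^2$. Chi-square tail bounds and a union bound give
$$
\max_i\Big|\frac{nP_{ii}}K-1\Big|=o_p(1),\qquad
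\max_{i\ne j}\vartheta_{ij}^2=O_p\Big(\frac{\log n}n\Big),\qquad
\max_i\Big|\sum_{j\ne i}\vartheta_{ij}^2\sigma_j^2-\bar\sigma^2\Big|=o_p(1).
$$
Thus Assumption 3(i) and (5) hold in probability. Uniformly in $i$, we have $w_i=(K/n)\bar\sigma^2\{1+o_p(1)\}$. It follows that
$$
V=2K(1-K/n)\bar\sigma^4\{1+o_p(1)\},\qquad \frac{\beta}{2\sqrt V}=\lambda_n\{1+o_p(1)\},\qquad \bar w_\pi-\bar w_0=o_p(h).
$$
Apply Proposition 1 and Theorem 1(i) along almost surely convergent subsequences. ∎

*Proof of Corollary 2.* Let $p_i=x_i^2/x'x\asymp1/g$. Then $h\sqrt K\to0$, so (5) holds. Both $\Omega_{ii}$ and $w_i$ equal $p_i\sum_jp_j\sigma_j^2\{1+O(1/g)\}$. Within each group, $\pi$ is a multiple of $x$. Hence, uniformly in $\pi\ne0$,
$$
\bar w_\pi\sim\sum_ip_i^2\sum_jp_j\sigma_j^2\asymp h,\qquad \bar w_0\sim\sum_ip_i^2\sigma_i^2\sim\gamma_0\bar w_\pi .
$$
The leading terms in Proposition 1 have the stated signs and exact order $h/\sqrt K$. The proposition holds along every admissible sequence of drifts, so its remainders are uniform over $a\le\mu\le b$. ∎

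### B.2 Proof of Proposition 2

Put $m=(g-1)/g$ and $c=2/\{(g-1)^2+1\}$. For distinct members $i,j$ of a group,
$$
a_{ij}=1/g,\qquad c_{ij}=c,\qquad \Omega_{ii}=(g-1)/g^2,\qquad \Omega_{ij}=(g-2)/g^2.
$$
Also $V=2mK$ and $N=m\sum_i\pi_i^2$. Formula (4) becomes
$$
\beta=\frac cg\big\{2g^2-3g+4+2(g-1)\kappa_4\big\}=\frac4g+c+2cm\kappa_4 .
$$
The third and fourth terms of (3) sum to $(4/g+c)N$. Moreover, $L=-2cm^2\kappa_3\sum_i\pi_i$ and $S=2(g-1)g^{-2}\sum_i\pi_i^4$. Substitute these into (3) and use $2cm^2=2(g-1)\theta/g^2$. ∎

### B.3 Proof of Proposition 3

Each of $Q$, $\hat V$ and $\hat V_{\rm cf}$ is a sum of $K$ i.i.d. group contributions. We have $\mathbb EQ=N=n-K$ and $\mathbb E\hat V=O(K)$.

**Step 1. The plug-in test.** The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) states that, for independent centered $X_k$, $p\ge2$ and $x>0$,
$$
\mathbb P\Big(\sum_kX_k\ge x\Big)\le C_px^{-p}\sum_k\mathbb E|X_k|^p+\exp\Big(-\frac{x^2}{C_p\sum_k\mathbb EX_k^2}\Big).
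$$
Fix $4<p<\nu$. A group's contribution to $Q$ has $L^p$ norm $n^{o(1)}$, and its contribution to $\hat V$ has $L^{p/2}$ norm $n^{o(1)}$.

Acceptance requires $Q\le N/2$ or $\hat V\ge N^2/(4z_0^2)$. Apply the inequality to the first event with exponent $p$ and $x\asymp n$. Apply it to the second with exponent $p/2$ and $x\asymp n^2$. Both probabilities are at most $n^{1-p+o(1)}$. Now let $p\uparrow\nu$.

**Step 2. The cross-fit test.** Fix a small $\varepsilon>0$ and put $t=n^{2/3+\varepsilon}$. Let $\mathcal E_k$ be the intersection of three independent events:

- The first observation of group $k$ lies in $[-2t,-t]$.
- The other observations of that group have sum at least one and moduli at most $g$.
- All observations outside the group have modulus below $t$, and their total contributions to $Q$ and to $\hat V_{\rm cf}$ have modulus at most $n^{1+\varepsilon}$.

The last two events have probability tending to one, by Markov's and Chebyshev's inequalities. The $\mathcal E_k$ are disjoint. Their union therefore has probability at least
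$$
C^{-1}Kt^{-\nu}=n^{1-2\nu/3-\varepsilon\nu-o(1)}.
$$

Label the observations of group $k$ as $y_1,\dots,y_g$. Its contribution to $\hat V_{\rm cf}$ is a cubic in $y_1$ with leading coefficient $-2cmg^{-1}\sum_{j\ge2}y_j$, where $c$ and $m$ are as in Section B.2. On $\mathcal E_k$, the other coefficients are at most $n^{o(1)}$ in modulus. Hence, on that event,
$$
\hat V_{\rm cf}\ge n^{2+3\varepsilon-o(1)},\qquad Q\le2n^{1+\varepsilon},
$$
and the cross-fit test accepts for large $n$. Now let $\varepsilon\downarrow0$. ∎

### B.4 Proof of Proposition 4

The first claim follows from $\hat V_*\le\hat V$. The two estimators differ only if $D>K^{-1/3}\hat V$, which requires $\hat V<V/2$ or $D>K^{2/3}/C$. Under the null, $D$ and $\hat V-V$ are $O(\sqrt K)$ in every $L^p$, by Step 1 of Section A.4 and Lemma 2. Both events thus have probability $O(n^{-p})$ for every $p$.

For the last claim, it suffices to consider sequences along which $\mu$ is bounded or tends to infinity. If $\mu$ is bounded, Section A.4 gives $\hat V_{\rm cf}/V=1+o_p(1)$ and $\hat V/V=1+S/V+o_p(1)$, with $0\le S/V\le C$. Hence $\hat V_*/V\to_p1$, and Lemma 3 gives the stated power.

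If $\mu\to\infty$, then $N\asymp\|\pi\|^2$ and $K=o(N^2)$. We have
$$
\operatorname{Var}Q\le C(K+N),\qquad \mathbb E\hat V\le CN^2,
$$
$$
\mathbb E|\hat V_{\rm cf}|\le C\sum_{i\ne j}c_{ij}(1+|\pi_i|)(1+|\pi_j|)\le C(K+N).
$$
Therefore $Q/N\to_p1$ and $\hat V_*^+=o_p(N^2)$, so the power tends to one. ∎
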